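# Minimax Sparse Singular Value Decomposition for High Dimensional Matrices with Finitely Many Noise Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a simultaneously low-rank and sparse matrix from one noisy observation, when the noise has only $q>2$ moments. We determine the minimax Frobenius risk up to a factor depending only on $q$. The dimensions, rank and sparsity may all grow, and no eigengap or signal strength is required. We also determine how the risk falls as the smallest nonzero singular value increases. The upper bound is attained by least squares, which uses no information about the noise. The lower bound holds even for known Student noise. A penalized block SVD adapts to the rank, sparsity and noise level. For bounded rank, a polynomial-time version is optimal over a polynomial range of sparsities. In the setting of the ASSVD theorem of Ding, Chen, Zou and Zhang, our estimators remove the error caused by weak signals and attain the optimal exponent.

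**Keywords:** Matrix denoising, sparse singular value decomposition, heavy-tailed noise, minimax risk, random matrix theory.

## 1. Introduction

Biclustering and related problems ask for a structured $p\times n$ matrix $S$ to be recovered from a single observation
$$\tilde S=S+Z, \tag{1}$$
where $Z$ is noise. We consider signals of rank at most $r$, with singular values $d_1\ge\dots\ge d_r$, whose nonzero entries lie in an unknown $k\times l$ block.

Ding, Chen, Zou and Zhang [1], building on [2], proposed the ASSVD algorithm for this problem. They assume that $p\asymp n$, that $k,l,r$ are bounded, and that the noise is i.i.d. with unknown variance $\sigma^2/n$ and a large finite number of moments. Their main result [1, Theorem 7] states that, with high probability,
$$\|\hat S_{assvd}-S\|_F\le n^{-1/2+\epsilon}+\Big(\sum_{i>r^+}d_i^2\Big)^{1/2}. \tag{2}$$
Here $r^+$ counts the singular values above the threshold $\sigma(p/n)^{1/4}$, and these must be separated from it and from each other. The bound gives up the weak signals, does not allow the rank or sparsity to grow, and does not relate $\epsilon$ to the number of moments.

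Three lines of research bear on these limitations. The first assumes Gaussian noise. For unit variance, Yang, Ma and Buja [3] proved the lower bound $r(k+l)+k\log(ep/k)+l\log(en/l)$, and nearly attained it for strong signals by iterative thresholding.

The second allows heavy tails. Comminges, Collier, Ndaoud and Tsybakov [4] showed that an $s$-sparse vector in $\mathbb R^N$ has minimax risk of order $s(N/s)^{2/q}$ under tails $t^{-q}$. This applies to (1) with $s=kl$, but uses neither the rank nor the block structure. For matrices, entrywise transformations and robust losses are effective when the signal is spread over many small entries [5, 6]. We make no such assumption.

The third concerns the noise matrix itself. Its operator norm is well understood under weak moment conditions [7–9]. Maximal norms of $k\times l$ submatrices are known for exponential-type tails [10, 11], and column submatrices with heavy tails are treated in [12]. For growing rank, operator norms do not give the right answer, and we must control the leading singular values of every submatrix jointly.

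In this paper we show that, for noise of scale $\nu$ with $q$ moments and signals with $d_r\ge d$, the minimax risk is of order
$$\nu^2\left\{r(k+l)+k\Big(\frac{rp}{k}\Big)^{2/q}+l\Big(\frac{rn}{l}\Big)^{2/q}+\min\Big[r\Big(\frac{pn}{r}\Big)^{2/q},\ pn\Big(\frac{\nu}{d}\Big)^{q-2}\Big]\right\}. \tag{3}$$
To our knowledge this rate is new; the closest results are [3] and [4]. Our contributions are as follows.

- We prove (3) with no logarithmic loss (Theorem 10). For $d=0$ it holds for all $p,n,k,l,r$. For $d>0$ the lower bound requires $k\wedge l\ge2r$, as in [3].
- We give an estimator that attains the $d=0$ rate in probability without knowing $k,l,r,\nu$, and a polynomial-time version for bounded rank (Theorem 12).
- In the setting of [1], we remove the second term of (2) and find the best possible $\epsilon$ (Corollary 14).

Section 2 gives the assumptions and algorithms, and Section 3 gives examples. Section 4 proves the main results and Section 5 concludes. The lemmas are proved in the Appendix.

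## 2. Adaptive matrix denoising

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The matrix $W_{IJ}$ equals $W$ on $I\times J$ and zero elsewhere, and $[W]_s$ is the SVD of $W$ truncated at rank $s$. Unless stated otherwise, $c,C,C_0,\dots$ are positive constants depending only on $q$.

### 2.1 Main assumptions

**Assumption 1.** The entries of $Z$ are independent and centered. For some $q>2$ and $\nu>0$,
$$\mathbb P(|z_{ij}|>\nu t)\le t^{-q}\qquad\text{for all }t>0.$$

This holds whenever $\mathbb E|z_{ij}|^q\le\nu^q$. The entries need not be symmetric or identically distributed. The normalization of [1] corresponds to $\nu\asymp n^{-1/2}$.

**Definition 2.** A triple $(k,l,r)$ is *admissible* if $1\le r\le k\le p$ and $r\le l\le n$. Let $\Theta(k,l,r)$ be the set of matrices of rank at most $r$ with at most $k$ nonzero rows and $l$ nonzero columns. Let $\Theta(k,l,r,d)$ be the subset on which $d_r\ge d$. Put
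$$\Phi=r(k+l)+k(rp/k)^{2/q}+l(rn/l)^{2/q},\qquad \Psi=\Phi+r(pn/r)^{2/q},$$
$$\mathcal R(x)=\Phi+pn\,\max\{x,(pn/r)^{1/q}\}^{2-q},\qquad B_\delta=(pn/\delta)^{2/q}.$$

Thus (3) equals $\nu^2\mathcal R(d/\nu)$, and $\mathcal R(0)=\Psi$. Both $\Phi(k,l,r)$ and $\Psi(k,l,r)$ increase in each argument, and at most double when one argument doubles. Throughout, $(k,l,r)$ is admissible and $0<\delta<1$.

### 2.2 Penalized block singular value decomposition

When $k,l,r$ are given, we use the least squares estimator
$$\hat S_{ls}\in\arg\min_{M\in\Theta(k,l,r)}\|\tilde S-M\|_F.$$
It equals $[\tilde S_{IJ}]_r$ for the best $k\times l$ block, and does not depend on $q,\nu$ or $d$. When $k,l,r$ are unknown, we select the block and the rank by a penalty.

> **Algorithm 1** Penalized block SVD
>
> **Require:** $\tilde S$, $q$, a level $\lambda$, and a list $\mathcal L$ of nonempty blocks $(I,J)$.
>
> 1. Compute the SVD of $\tilde S_{IJ}$ for each $(I,J)\in\mathcal L$.
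> 2. Over $(I,J)\in\mathcal L$ and $1\le s\le|I|\wedge|J|$, minimize
> $$\|\tilde S-[\tilde S_{IJ}]_s\|_F^2+\lambda^2\Psi(|I|,|J|,s).$$
> 3. Return the minimizing matrix $[\tilde S_{IJ}]_s$ as $\hat S_{\mathcal L}$.

**Remark 3.** Complexity penalization is classical [13], and joint rank and support penalties appear in [14]. The point here is the size of the penalty. Our analysis allows both $\lambda$ and $\mathcal L$ to depend on the data.

### 2.3 Choice of parameters

The following condition is used only to choose $\lambda$.

**Assumption 4.** For a known $\kappa\in(0,1)$, we have $\mathbb P(|z_{ij}|\ge\kappa\nu)\ge\kappa$ for all $i,j$.

For i.i.d. noise with $\nu^q=\mathbb E|z_{11}|^q$, the Paley–Zygmund inequality supplies $\kappa$ from any upper bound on the scale-free ratio $\nu^2/\mathbb Ez_{11}^2$. Define $\hat\nu$ as $\kappa^{-1}$ times the $\lceil\kappa pn/4\rceil$-th largest of the numbers $|\tilde S_{ij}|$. We take $\lambda=K\hat\nu$, with $K=K(q)$ from Theorem 12.

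For $\mathcal L$ we use either the *full list* of all blocks or the following shorter list. It is based on limited enumeration, an idea used for sparse PCA in [6, 15].

> **Algorithm 2** Seeded list
>
> **Require:** $\tilde S$, a rank bound $\bar r$, and an integer $m\ge1$.
>
> 1. For each set $G$ of at most $(2m-1)\bar r$ rows, give column $j$ two scores. The first is the Euclidean norm of $(\tilde S_{ij})_{i\in G}$. The second is the $m$-th largest of $(|\tilde S_{ij}|)_{i\in G}$, or zero if $|G|<m$.
> 2. For each $1\le l'\le n$, let $J(G,l')$ be the union of the top $l'$ columns for each score.
> 3. Define row sets $I(G',k')$ in the same way from $\tilde S^{\mathrm T}$.
> 4. Return all pairs $(I(G',k'),J(G,l'))$.

With this list, Algorithm 1 uses $(pn)^{O(m\bar r)}$ operations.

## 3. Examples

The comparisons in this section are analytic and follow from Theorem 10.

### 3.1 Behavior of the rate

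Each term of (3) has a separate cause. The first counts parameters. The second and third arise because large noise entries in $r$ given columns or rows imitate part of the singular vectors. The last arises because $r$ isolated large entries form a member of $\Theta(k,l,r)$. A strong signal removes only this last effect.

Let $p\asymp n$, $d=0$ and $w=k\vee l$. For bounded rank,
$$\Psi\asymp n^{4/q}+w^{1-2/q}n^{2/q},$$
so the sparsity does not affect the rate until $w\asymp n^{2/(q-2)}$.

For general rank and $\nu\asymp n^{-1/2}$, the minimax risk tends to zero exactly when
$$q>4,\qquad rw=o(n),\qquad r=o\big(n^{(q-4)/(q-2)}\big).$$
Indeed, these conditions say that the first and last terms of $\Psi$ are $o(n)$. For $q\ge4$ the other two are at most a constant times $n(rw/n)^{2/q}$.

### 3.2 Comparison with other algorithms

Take $p=n$, $r=1$, $k=l=\sqrt n$, $q=8$ and $\nu^2=1/n$.

| Method | Guarantee for the squared error |
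|---|---|
| ASSVD [1] | not covered, since the sparsity grows |
| Iterative thresholding [3] | not covered, since the noise is not Gaussian |
| Sparse vector estimator [4] | $O(n^{1/4})$ |
| Truncated SVD | $O(1)$ |
| Theorem 10 | $\asymp n^{-3/8}$, optimal |

In particular, no estimator attains the Gaussian rate $n^{-1/2}\log n$ here.

## 4. Theoretical properties

By scaling, we take $\nu=1$ in Section 4.1, in the lemmas and in all proofs. Integrating the tail bound gives, for each entry $z$ and each $t>0$,
$$\mathbb Ez^2\le C,\qquad \mathbb Ez^2\mathbf 1_{|z|>t}\le Ct^{2-q},\qquad \mathbb E|z|^{2q}\mathbf 1_{|z|\le t}\le2t^q. \tag{4}$$

### 4.1 Singular values of the submatrices of $Z$

Assumption 1 is in force in this subsection. For $b\ge0$ define
$$F_b(W)=F_b^{k,l,r}(W)=\sup\{\langle W,M\rangle-b\|M\|_*:\ M\in\Theta(k,l,r),\ \|M\|_F\le1\}.$$
This function is nonnegative, convex and 1-Lipschitz in the Frobenius norm. It measures how far the top $r$ singular values of a $k\times l$ submatrix can exceed $b$. By homogeneity,
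$$\langle W,M\rangle\le F_b(W)\|M\|_F+b\|M\|_*\qquad\text{for }M\in\Theta(k,l,r). \tag{5}$$

**Theorem 5.** There is a constant $C_0$ such that, for every $\Lambda\ge(pn/r)^{1/q}$,
$$\mathbb E F_{C_0\Lambda}(Z)^2\le C(\Phi+pn\Lambda^{2-q}).$$
In particular, $\mathbb EF_0(Z)^2\le C\Psi$.

The proof uses three lemmas. The first is a concentration inequality of Fuk–Nagaev type.

**Lemma 6.** Let $X$ be a vector whose coordinates satisfy Assumption 1, and let $P$ be an orthogonal projection. Let $f$ be convex with $|f(x)-f(y)|\le\|P(x-y)\|$.

(a) For all $t>0$, $\ \mathbb P(f(X)>\mathbb Ef(X)+t)\le C(\operatorname{tr}P)\,t^{-q}$.

(b) If the coordinates are bounded by $T$, then $\|(f(X)-\mathbb Ef(X))_+\|_{L^s}\le4T\sqrt s$ for all $s\ge2$.

The second bounds the total energy of the largest rows of any block.

**Lemma 7.** For $\Lambda\ge(pn/r)^{1/q}$, let
$$\Omega_1=\max_{|I|\le r,\ |J|=l}\ \sum_{i\in I}\Big(\sum_{j\in J}z_{ij}^2-(q+2)\Lambda^2\Big),$$
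where $I$ may be empty. Then $\mathbb E\Omega_1\le C(\Phi+pn\Lambda^{2-q})$.

The third passes from rows and columns to operator norms, in the spirit of Seginer [7]. Write $\mathrm{rc}(W)$ for the largest Euclidean norm of a row or column of $W$.

**Lemma 8.** Let $W$ be a $p\times n$ matrix with independent symmetric entries of variance at most $\varsigma^2$. There is a random variable $A\ge0$ such that
$$\|W_{IJ}\|\le A+C\,\mathrm{rc}(W_{IJ})\qquad\text{for all }|I|\le k,\ |J|\le l, \tag{6}$$
and $\mathbb EA^2\le C\varsigma^2\{k(p/k)^{2/q}+l(n/l)^{2/q}\}$.

**Proof of Theorem 5.** Let $Z'$ be an independent copy of $Z$. Jensen's inequality gives
$$\mathbb EF_b(Z)^2\le16\,\mathbb EF_{b/4}\big((Z-Z')/4\big)^2,$$
and $(Z-Z')/4$ satisfies Assumption 1. We may therefore assume that the entries are symmetric. Let $\Omega_2$ be the column analogue of $\Omega_1$, and put $\Omega=\Omega_1+\Omega_2$.

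*Step 1: removing heavy rows and columns.* Suppose that $|W_{ij}|\le|z_{ij}|$ for all $i,j$ and that $W$ satisfies (6). We claim that, for $b=C_1\Lambda$ with $C_1$ large enough,
$$F_b(W)\le\sqrt r\,A+C\sqrt\Omega. \tag{7}$$

Fix a $k\times l$ block $I\times J$. Call a row or column of $Z_{IJ}$ heavy if its squared norm exceeds $2(q+2)\Lambda^2+\Omega/r$. There are fewer than $r$ heavy rows, since $r$ of them would give $\Omega_1>\Omega$. Each contributes at least half its squared norm to the sum defining $\Omega_1$. Their squared norms therefore add up to at most $2\Omega_1$. The same argument applies to columns.

Let $I',J'$ be the remaining rows and columns. Then
$$\|W_{IJ}-W_{I'J'}\|_F\le\sqrt{2\Omega},\qquad \|W_{I'J'}\|\le A+C_1\Lambda+C\sqrt{\Omega/r}.$$
For $M$ supported on $I\times J$ with rank at most $r$ and $\|M\|_F\le1$, it follows that
$$\langle W,M\rangle\le\sqrt{2\Omega}+\big(A+C_1\Lambda+C\sqrt{\Omega/r}\big)\|M\|_*.$$
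Since $\|M\|_*\le\sqrt r$, this proves (7).

*Step 2: large entries.* Put $T=r^{1/q}$. Write $Z=Z^-+Z^+$, where $Z^+$ keeps the entries with $|z_{ij}|>T$. By (4), the entries of $Z^+$ have variance at most $Cr^{2/q-1}$. Lemma 8 then gives $r\,\mathbb EA^2\le C\Phi$. By (7),
$$\mathbb EF_b(Z^+)^2\le C(\Phi+\mathbb E\Omega).$$

*Step 3: small entries.* Fix a $k\times l$ block and apply Lemma 8 to $Z^-_{IJ}$, regarded as a $k\times l$ matrix. Now $\mathbb EA^2\le C(k+l)$, so (7) gives
$$\mathbb EF_b(Z^-_{IJ})\le C(\Phi+\mathbb E\Omega)^{1/2}.$$
There are at most $e^H$ blocks, where $H=k\log(ep/k)+l\log(en/l)\ge2$. Lemma 6(b) with $s=H$ yields
$$\Big\|\max_{I,J}\big(F_b(Z^-_{IJ})-\mathbb EF_b(Z^-_{IJ})\big)_+\Big\|_{L^2}\le4eT\sqrt H\le C\sqrt\Phi,$$
because $\log(ex)\le Cx^{2/q}$ for $x\ge1$. Since $F_b(Z^-)\le\max_{I,J}F_b(Z^-_{IJ})$, we obtain $\mathbb EF_b(Z^-)^2\le C(\Phi+\mathbb E\Omega)$.

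The first assertion follows from $F_{2b}(Z)\le F_b(Z^-)+F_b(Z^+)$ and Lemma 7. For the second, take $\Lambda=(pn/r)^{1/q}$ and use $F_0\le F_{C_0\Lambda}+C_0\Lambda\sqrt r$. ∎

For adaptation we need the bound for all triples at once.

**Corollary 9.** With probability at least $1-\delta$, for all admissible $(k,l,r)$ and all $M\in\Theta(k,l,r)$,
$$\langle Z,M\rangle\le C\{\Psi(k,l,r)+B_\delta\}^{1/2}\|M\|_F. \tag{8}$$

**Proof.** Put $B=(pn)^{2/q}$, so that $\Psi\ge r^{1-2/q}B$. For $i,j\ge0$, group together the triples with $2^i\le r<2^{i+1}$ and $2^jB\le\Psi<2^{j+1}B$. The group is empty unless $i\le C(j+1)$.

The coordinatewise maximum of a nonempty group is admissible. It has $\Psi\le10\cdot2^jB$, because $\Psi$ is a sum of functions of $(k,r)$, of $(l,r)$ and of $r$, and $r$ varies by at most a factor two. Let $Y_{ij}$ be $F_0(Z)$ for this maximal triple. By Theorem 5 and Lemma 6(a),
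$$\mathbb E\big(Y_{ij}-C_2\sqrt{2^jB}\big)_+\le\int_{\sqrt{2^jB}}^\infty Cpn\,t^{-q}\,dt\le C\sqrt B\,2^{-j(q-1)/2}.$$
Summing over the groups shows that
$$f(Z)=\max_{k,l,r}\big(F_0^{k,l,r}(Z)-C_2\sqrt{\Psi(k,l,r)}\big)_+$$
has mean at most $C\sqrt B$. This function is convex and 1-Lipschitz, so Lemma 6(a) finishes the proof. ∎

### 4.2 Convergence and optimality of the estimator $\hat S_{ls}$

We now state the main theorem.

**Theorem 10.** Let $d\ge0$.

(a) Under Assumption 1, every $S\in\Theta(k,l,r,d)$ satisfies
$$\mathbb E\|\hat S_{ls}-S\|_F^2\le C\nu^2\mathcal R(d/\nu).$$

(b) Under the same conditions, with probability at least $1-\delta$,
$$\|\hat S_{ls}-S\|_F^2\le C\nu^2(\Psi+B_\delta).$$
If $d\ge C_3\nu\sqrt{B_\delta}$, the right side can be replaced by $C\nu^2\{\Phi+(r(p+n)/\delta)^{2/q}\}$.

(c) Suppose that $d=0$ or $k\wedge l\ge2r$. If the $z_{ij}/\nu$ are i.i.d. Student variables with $q$ degrees of freedom, then
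$$\inf_{\hat S}\ \sup_{S\in\Theta(k,l,r,d)}\mathbb E\|\hat S-S\|_F^2\ge c\nu^2\mathcal R(d/\nu).$$
The same bound holds if, instead, the supremum also runs over all symmetric i.i.d. noise with $\mathbb E|z_{ij}|^q\le\nu^q$.

The Student noise in (c) satisfies Assumption 1 with scale $C\nu$, so the bounds match in both cases.

**Proof of (a) and (b).** Put $\Delta=\hat S_{ls}-S$. The definition of $\hat S_{ls}$ gives
$$\|\Delta\|_F^2\le2\langle Z,\Delta\rangle.$$
Let $k_2=2k\wedge p$, $l_2=2l\wedge n$ and $r_2=2r\wedge k_2\wedge l_2$. Then $\Delta\in\Theta(k_2,l_2,r_2)$, so $\|\Delta\|_F\le2F_0^{k_2,l_2,r_2}(Z)$. Theorem 5 and Lemma 6(a) give the first part of (b). Theorem 5 also gives (a) when $d\le4C_0(pn/r)^{1/q}$, since then $\mathcal R(d)\ge c\Psi$.

Now suppose $d>4C_0(pn/r)^{1/q}$. Let $U,V$ contain the $r$ left and right singular vectors of $S$, and let $P_U,P_V$ be the associated projections. Decompose
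$$\Delta=P_U\Delta+P_U^\perp\Delta P_V+\Delta_\perp,\qquad \Delta_\perp=P_U^\perp\Delta P_V^\perp=P_U^\perp\hat S_{ls}P_V^\perp.$$
Each term has at most $k_2$ nonzero rows and $l_2$ nonzero columns, and $\Delta_\perp$ has rank at most $r$.

We use a standard curvature bound for matrices of fixed rank. Let $\hat P$ be a rank-$r$ orthogonal projection with $\hat P\hat S_{ls}=\hat S_{ls}$. Then $\Delta_\perp=P_U^\perp\hat P\Delta P_V^\perp$. As $\hat P$ and $P_U$ have equal rank,
$$\|P_U^\perp\hat P\|_F=\|\hat P^\perp P_U\|_F\le\|\hat P^\perp S\|_F/d\le\|\Delta\|_F/d.$$
Hence $\|\Delta_\perp\|_*\le\|\Delta\|_F^2/d$.

Let $Z_j$ be the $j$-th column of $Z$. Put $G_U^2=\max_{|J|\le l_2}\sum_{j\in J}\|U^{\mathrm T}Z_j\|^2$, and define $G_V$ similarly from the rows. In the rest of this proof, $F_b$ means $F_b^{k_2,l_2,r}(Z)$. Applying (5) to $\Delta_\perp$ with $b=d/4$ gives
$$\tfrac12\|\Delta\|_F^2\le(G_U+G_V+F_{d/4})\|\Delta\|_F+\tfrac14\|\Delta\|_F^2.$$
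Therefore
$$\|\Delta\|_F\le4(G_U+G_V+F_{d/4}). \tag{9}$$

We have $\mathbb E\|U^{\mathrm T}Z_j\|\le C\sqrt r$. Lemma 6(a) with $P=P_U$ then gives
$$\mathbb E\big(\|U^{\mathrm T}Z_j\|-C\sqrt r-t\big)_+^2\le Crt^{2-q}.$$
With $t=(rn/l)^{1/q}$ we obtain
$$\mathbb EG_U^2\le Cl(r+t^2)+Cnrt^{2-q}\le C\Phi,$$
and likewise $\mathbb EG_V^2\le C\Phi$. Theorem 5 with $\Lambda=d/(4C_0)$ gives $\mathbb EF_{d/4}^2\le C(\Phi+pnd^{2-q})$. Now (9) proves (a).

For the second part of (b), take $\Lambda=\sqrt{B_\delta}$, so that $pn\Lambda^{2-q}\le\Lambda^2$. By Theorem 5 and Lemma 6(a), $F_{C_0\Lambda}\le C(\sqrt\Phi+\Lambda)$ with probability at least $1-\delta/3$. Since $\|M\|_*\ge\|M\|_F$, inequality (5) implies $F_{b+b'}\le(F_b-b')_+$. Thus $F_{d/4}\le C\sqrt\Phi$ on this event, if $C_3$ is large enough.

Finally, apply Lemma 6(a) to $G_U$ and $G_V$, with the projections $W\mapsto P_UW$ and $W\mapsto WP_V$. Their traces are $rn$ and $rp$. Hence, with probability at least $1-2\delta/3$,
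$$G_U+G_V\le C\sqrt\Phi+C(r(p+n)/\delta)^{1/q},$$
and (9) completes the proof. ∎

All terms of the lower bound come from one problem, that of locating a spike among large noise entries. The same phenomenon lies behind the vector rate of [4].

**Lemma 11.** Let $t\ge1$, and let $f$ be a symmetric density with
$$f\ge c\ \text{ on }[-1,1],\qquad ct^{-q-1}\le f\le Ct^{-q-1}\ \text{ on }[t,2t]. \tag{10}$$
Let $\theta\in\mathbb R^N$ have one nonzero coordinate, with uniform position and independent uniform height in $[t,2t]$. We observe $\theta$ plus i.i.d. noise of density $f$. If $2\le N\le t^q$, every estimator, randomized or not, satisfies
$$\mathbb P(\|\hat\theta-\theta\|^2\ge t^2/2)\ge c'Nt^{-q}.$$
In this case, and also when $N=t=1$, we have $\mathbb E\|\hat\theta-\theta\|^2\ge c'Nt^{2-q}$.

**Proof of Theorem 10(c).** The Student density satisfies (10) for every $t\ge1$. For the moment class, mix the uniform laws on $[-1,1]$ and on $\{t\le|x|\le2t\}$, giving the latter weight $t^{-q}/2$. This law satisfies (10) and has $q$-th moment at most $1+2^q$, so a constant rescaling puts it in the class. It suffices to bound the risk below by each term of $\mathcal R(d)$ separately, and each construction uses a single $t$.

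Suppose we place independent spikes as in Lemma 11 in $h$ disjoint groups of $N$ cells, with $t=N^{1/q}$. The Bayes risk is then at least $c'hN^{2/q}$.

Put $r_0=0$ if $d=0$, and $r_0=r$ otherwise. Let $l'=l-r_0\ge l/2$ and $n'=n-r_0$, so that $n'/l'\ge n/l$. Place $d$ times the $r_0\times r_0$ identity in the upper left corner. Within the first $r$ rows and the other $n'$ columns, use either

- $rl'$ single cells filling $l'$ columns, or
- $l'$ disjoint groups of $r\lfloor n'/l'\rfloor$ cells.

All resulting signals belong to $\Theta(k,l,r,d)$. The two choices give the lower bounds $crl$ and $cl(rn/l)^{2/q}$. Transposition gives the remaining terms of $\Phi$.

If $d=0$, the last term follows from $r$ groups of $\lfloor pn/r\rfloor$ cells, since any matrix with $r$ nonzero entries lies in $\Theta(k,l,r)$.

If $d>0$, put $t=\max\{d,(pn/r)^{1/q}\}$ and take $r$ disjoint bands of $\lfloor p/r\rfloor$ rows. Choose one cell in each band, uniformly subject to the columns being distinct. Give these cells independent uniform heights in $[t,2t]$. The singular values are the heights, so the signal lies in $\Theta(k,l,r,d)$.

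Given the other spikes, each spike is uniform over $N=\lfloor p/r\rfloor(n-r+1)$ cells of its band. Here $N\ge2$ and $pn/(4r)\le N\le t^q$. Applying Lemma 11 conditionally and summing over the bands gives the lower bound $c\,pn\,t^{2-q}$. ∎

For $d=0$, each of these priors lies in a ball whose squared radius is at most a constant times its lower bound. Projecting an estimator onto that ball shows that, in the worst case, its squared error exceeds $c\nu^2\Psi$ with probability at least $c$. So $\nu^2\Psi$ is also the optimal rate in probability.

### 4.3 Convergence of the estimator $\hat S_{\mathcal L}$

**Theorem 12.** Suppose Assumption 1 holds. There is a constant $K=K(q)$ with the following properties.

(a) With probability at least $1-\delta$, for every matrix $S$, every list $\mathcal L$ and every $\lambda\ge K\nu$,
$$\|\hat S_{\mathcal L}-S\|_F^2\le\min_{\substack{(I,J)\in\mathcal L\\ 1\le s\le|I|\wedge|J|}}\Big\{3\|S-[S_{IJ}]_s\|_F^2+4\lambda^2\Psi(|I|,|J|,s)\Big\}+2\lambda^2B_\delta.$$

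(b) Suppose also that Assumption 4 holds, $S\in\Theta(k,l,r)$, $kl\le\kappa pn/8$ and $\lambda=K\hat\nu$. With probability at least $1-3\delta-2e^{-\kappa^2pn/128}$, the full list gives
$$\|\hat S_{\mathcal L}-S\|_F^2\le C\kappa^{-3}\nu^2(\Psi+B_\delta), \tag{11}$$
and the seeded list with $\bar r\ge r$ gives
$$\|\hat S_{\mathcal L}-S\|_F^2\le C\kappa^{-3}\nu^2\Big[m(\Psi+B_\delta)+\min\Big\{r^3kl\Big(\frac{p+n}{\delta}\Big)^{\frac{2}{qm}},\ r(p+n)\Big\}\Big]. \tag{12}$$

For bounded $\bar r$, (12) gives the optimal order $\nu^2(\Psi+B_\delta)$ in polynomial time in each of the following cases:

- $kl\le(pn)^{2/q}(p+n)^{-\epsilon}$ for a fixed $\epsilon>0$, with $m=\lceil2/(q\epsilon)\rceil$;
- $p\asymp n$ and $q\le4$, with $m=1$ and any sparsity allowed in (b).

The proof needs the following property of the seeded list.

**Lemma 13.** Let $S\in\Theta(k,l,r)$ and $r\le\bar r$. Outside an event of probability $2\delta$, whenever (8) holds the seeded list contains a block with $k\le|I|\le2k$, $l\le|J|\le2l$ and
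$$\|S-S_{IJ}\|_F^2\le Cm(\Psi+B_\delta)+Cr^3kl\big((p+n)/\delta\big)^{2/(qm)}.$$

**Proof of Theorem 12.** Work on the event (8). Let $(\hat I,\hat J,\hat s)$ be the selected triple and $(I,J,s)$ a competitor. Denote their values of $\Psi$ by $\hat\Psi$ and $\Psi'$. Put $M=[S_{IJ}]_s$ and $\hat S=\hat S_{\mathcal L}$. Since $[\tilde S_{IJ}]_s$ fits $\tilde S$ at least as well as $M$ does,
$$\|\hat S-S\|_F^2\le\|M-S\|_F^2+2\langle Z,\hat S-M\rangle+\lambda^2(\Psi'-\hat\Psi). \tag{13}$$

Split $\hat S-M$ into five pieces with disjoint supports. One lies on $(I\cap\hat I)\times(J\cap\hat J)$ and has rank at most $2(s\vee\hat s)$. Two are submatrices of $-M$ covering the rest of $I\times J$. Two are submatrices of $\hat S$ covering the rest of $\hat I\times\hat J$.

Each nonzero piece belongs to a class with $\Psi\le2(\Psi'\vee\hat\Psi)$. By (8),
$$\begin{aligned}2\langle Z,\hat S-M\rangle&\le2C_4(\Psi'+\hat\Psi+B_\delta)^{1/2}\|\hat S-M\|_F\\&\le4C_4^2(\Psi'+\hat\Psi+B_\delta)+\tfrac12\|\hat S-S\|_F^2+\tfrac12\|M-S\|_F^2.\end{aligned}$$
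Substituting in (13) proves (a) with $K=2C_4$.

For (b), Hoeffding's inequality gives two facts outside an event of probability $2e^{-\kappa^2pn/128}$. At least $\kappa pn/2$ noise entries have modulus at least $\kappa$. Fewer than $\kappa pn/8$ have modulus above $(16/\kappa)^{1/q}$. The signal changes at most $\kappa pn/8$ entries, so $1\le\hat\nu\le4\kappa^{-3/2}$.

Now (11) follows from (a) with the true block and $s=r$. For (12), use (a) with $s=r$ and either the block of Lemma 13 or the whole matrix. The whole matrix is in the seeded list, and $\Psi(p,n,r)\le2r(p+n)+r(pn/r)^{2/q}$. ∎

We finally return to the setting of (2).

**Corollary 14.** Let $p\asymp n$. Let $S$ have bounded rank $r$, and let each singular vector have at most $w=O(1)$ nonzero entries. Let the noise be i.i.d. and centered, with variance $\sigma^2/n$ and $\mathbb E|\sqrt n z_{ij}|^q\le\mu$, for fixed $\sigma,\mu>0$. Fix $D>0$. For large $n$, each of the following holds with probability at least $1-n^{-D}$.

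(a) Whatever the singular values, $\hat S_{ls}$ with $k=l=rw$ and the seeded estimator with $m=1$, $\bar r\ge r$ both have Frobenius error $O(n^{-1/2+(2+D)/q})$.

(b) If $q>4+2D$ and $d_r$ is bounded below by any positive constant, then $\|\hat S_{ls}-S\|_F=O(n^{-1/2+(1+D)/q})$.

Neither exponent can be improved uniformly over noise satisfying the moment bound, even for $r=1$ and $w=2$.

**Proof.** Apply Theorems 10(b) and 12(b) with $\nu=\mu^{1/q}n^{-1/2}$ and $\delta=n^{-D}/5$.

For sharpness, use Lemma 11 with the rescaled mixture law above and $t^q=c'Nn^D/2$. For (a), place the spike among all $N=pn$ cells. For (b), add it to $e_1e_1^{\mathrm T}$ in one of the other $N=n-1$ cells of the first row. In both cases the error is at least $c\nu t$ with probability at least $2n^{-D}$. ∎

Thus any $q>(2+D)/\epsilon$ gives (2) without its second term and without separation conditions. In this bounded regime, the upper bound in (a) is also available from entrywise thresholding (compare [4]). The matrix structure is needed for (b) and for the rates with growing $k,l,r$.

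## 5. Conclusions and discussions

We have determined the minimax risk of sparse low-rank denoising under a finite number of noise moments, including its dependence on the rank and the signal strength. Least squares attains it, and knowing that the noise is Student does not improve the order. Singular values below the spectral threshold need not be discarded.

Some questions remain. Our constants depend on $q$, so the results do not recover the logarithmic Gaussian rate as $q\to\infty$. The adaptive estimator takes $q$ and $\kappa$ as inputs, and is shown to attain $\Psi$ rather than the smaller strong-signal rate. For general $k,l,r$ our optimal estimators use exhaustive search. Planted clique barriers for Gaussian submatrix problems [16] suggest that polynomial time must sometimes cost accuracy, but we prove no computational lower bound.

## Appendix

We first recall the moment inequality of [17, Theorem 2]. Let $Y$ be a function of independent variables $X=(x_e)$. Let $Y_e$ be its value when $x_e$ is replaced by an independent copy $x_e'$, and put $V^+=\sum_e\mathbb E[(Y-Y_e)_+^2\mid X]$. Then, for every real $s\ge2$,
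$$\|(Y-\mathbb EY)_+\|_{L^s}\le\big(3s\,\|V^+\|_{L^{s/2}}\big)^{1/2}. \tag{14}$$

### Proof of Lemma 6

A subgradient $g$ of $f$ satisfies $\langle g,y\rangle\le\|Py\|$ for all $y$. Hence $\|g\|\le1$ and $g_e^2\le P_{ee}$. Taking $g$ at the point $X$, convexity gives
$$V^+\le\sum_eg_e^2\,\mathbb E[(x_e-x_e')^2\mid X]. \tag{15}$$
In case (b) this is at most $4T^2$, and (14) proves the claim.

For (a), put $\pi=(\operatorname{tr}P)t^{-q}$. We may assume $\pi\le1$. Let $\bar X$ have coordinates $x_e\mathbf 1_{|x_e|\le t}-\mathbb Ex_e\mathbf 1_{|x_e|\le t}$. The coordinates of $X-\bar X$ are independent and centered, so (4) gives
$$\mathbb E|f(X)-f(\bar X)|^2\le\mathbb E\|P(X-\bar X)\|^2\le C\pi t^2.$$
Thus $|\mathbb Ef(X)-\mathbb Ef(\bar X)|\le Ct$ and $\mathbb P(|f(X)-f(\bar X)|>t)\le C\pi$.

Apply (15) to $\bar X$, and use Jensen's inequality with the weights $g_e^2$. By (4),
$$\mathbb E(V^+)^q\le\sum_eP_{ee}\,\mathbb E|\bar x_e-\bar x_e'|^{2q}\le C\pi t^{2q}.$$
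Then (14) with $s=2q$ gives $\mathbb P(f(\bar X)>\mathbb Ef(\bar X)+t)\le C\pi$. Altogether $\mathbb P(f(X)>\mathbb Ef(X)+Ct)\le C\pi$, and rescaling $t$ proves (a). ∎

### Proof of Lemma 7

We begin with an exponential moment bound. Let $\theta>0$, $a\ge1$, $y=\frac12\log(ea)$ and $\gamma=y/\theta^2$. Suppose $0\le\xi\le z^2\mathbf 1_{|z|\le\theta}$. Using (4) and $e^x-1\le2x+x^qe^x$ for $x\ge0$, we get
$$\log\mathbb Ee^{\gamma\xi}\le2\gamma\mathbb E\xi+2y^qe^y\theta^{-q}\le2\gamma\mathbb E\xi+Ca\theta^{-q}. \tag{16}$$

Now put $\rho=pn\Lambda^{-q}\le r$ and $\theta=(rn/l)^{1/q}$. Note that $\theta\le n^{1/q}\le\Lambda$. We split the entries into three ranges.

*Entries at most $\theta$.* Let $Y_{IJ}=\sum_{I\times J}z_{ij}^2\mathbf 1_{|z_{ij}|\le\theta}$. Use (16) with $a=n/l$, so that $a\theta^{-q}=1/r$. For $|I|\le r$ and $|J|=l$ this gives $\log\mathbb Ee^{\gamma Y_{IJ}}\le C\gamma rl+Cl$.

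There are at most $(en/l)^l$ sets $J$, and $\sum_I(\rho/p)^{|I|}\le e^\rho\le e^l$. Bounding a maximum of exponentials by their sum and using Jensen's inequality,
$$\mathbb E\max_{I,J}\Big\{Y_{IJ}-\frac{|I|}{\gamma}\log\frac p\rho\Big\}\le Crl+\frac{Cl\log(en/l)}{\gamma}\le C(rl+l\theta^2).$$
Moreover $\gamma^{-1}\log(p/\rho)\le q\theta^2(p/\rho)^{2/q}\le q\Lambda^2$. Hence
$$\mathbb E\max_{I,J}\{Y_{IJ}-q\Lambda^2|I|\}\le C\Phi.$$

*Entries between $\theta$ and $\Lambda$.* Let $Q_i=\sum_{j=1}^nz_{ij}^2\mathbf 1_{\theta<|z_{ij}|\le\Lambda}$. By (4), $\mathbb EQ_i\le Cn\theta^{2-q}=Cl\theta^2/r$.

Use (16) with $\Lambda$ in place of $\theta$ and $a=p/\rho$, so that now $\gamma=\log(ep/\rho)/(2\Lambda^2)$. Since $na\Lambda^{-q}=1$, we have $\mathbb Ee^{\gamma(Q_i-2\mathbb EQ_i)}\le C$. Therefore
$$\mathbb E(Q_i-2\mathbb EQ_i-2\Lambda^2)_+\le C\gamma^{-1}e^{-2\gamma\Lambda^2}\le C\Lambda^2\rho/p.$$
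Summing over the rows gives
$$\mathbb E\max_{|I|\le r}\sum_{i\in I}(Q_i-2\Lambda^2)\le C(l\theta^2+\rho\Lambda^2).$$

*Entries above $\Lambda$.* By (4), the sum of their squares over the whole matrix has mean at most $C\rho\Lambda^2$.

Adding the three bounds proves the lemma, because $\rho\Lambda^2=pn\Lambda^{2-q}$. ∎

### Proof of Lemma 8

We combine a dyadic decomposition of unit vectors, as in [8, 10], with the Kahn–Szemerédi splitting into light and heavy terms [18].

*Step 1: a scalar inequality.* Let $\xi_e$ be independent and symmetric with $\sum\mathbb E\xi_e^2\le\omega$. For an integer $h\ge1$ and a real $a\ge1$, we claim that
$$\mathbb P\Big(\sum\xi_e>\sqrt{ea\omega h}+\big(h\textstyle\sum\xi_e^2\big)^{1/2}\Big)\le2a^{-h}. \tag{17}$$

Put $\zeta^2=ea\omega/h$. The expected number of terms with $|\xi_e|>\zeta$ is at most $h/(ea)$. The probability that there are $h$ or more is therefore at most $(h/(ea))^h/h!\le a^{-h}$. If there are fewer, their sum is at most $(h\sum\xi_e^2)^{1/2}$.

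Let $Y=\sum\xi_e\mathbf 1_{|\xi_e|\le\zeta}$ and $\gamma=\log(ea)$. The summands are centered, so
$$\mathbb Ee^{\gamma Y/\zeta}\le\exp(e^\gamma\omega/\zeta^2)=e^h.$$
Thus $\mathbb P(Y>h\zeta)\le a^{-h}$. Since $h\zeta=\sqrt{ea\omega h}$, this proves (17).

*Step 2: discretization.* Let $u,v$ be unit vectors supported on $I,J$. Order $I$ by decreasing $|u_i|$ and cut it into consecutive sets $I_0,I_1,\dots$ of sizes $1,2,4,\dots$. The last nonempty set may be smaller.

Let $\alpha_s$ be the least element of $\{1,\frac12,\dots,2^{-s}\}$ that bounds $|u_i|$ on $I_s$. For $s\ge1$ we have $2^s\alpha_s^2\le2^{-s}+8\sum_{I_{s-1}}u_i^2$, so
$$\sum_s2^s\alpha_s^2\le10.$$
Define $J_s,\beta_s$ from $v$ in the same way.

By bilinearity, there are vectors $\bar u,\bar v$, with entries $\pm\alpha_s$ on $I_s$ and $\pm\beta_s$ on $J_s$, such that
$$u^{\mathrm T}Wv\le\bar u^{\mathrm T}W\bar v=\sum_s\bar u_{\le s}^{\mathrm T}W\bar v_{s}+\sum_s\bar u_{s}^{\mathrm T}W\bar v_{<s}. \tag{18}$$
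The subscripts denote restriction to the corresponding sets. We have $\|\bar u\|^2,\|\bar v\|^2\le10$, and only indices with $2^s\le k\vee l$ occur.

Put $m_s=2^{s+1}$, $k_s=k\wedge m_s$, $l_s=l\wedge m_s$ and
$$g_s=\max\{(ep/k_s)^{k_s/m_s},\ (en/l_s)^{l_s/m_s}\}.$$
The support of $\bar u_{\le s}$ can be chosen in at most $(ep/k_s)^{k_s}$ ways. Its division into $I_0,\dots,I_s$ can be chosen in at most $\prod_{t\le s}2^{m_t}\le2^{2m_s}$ ways. There are at most $2^{m_s}$ sign patterns and $(s+1)!\le2^{m_s}$ choices of levels.

Let $\mathcal N_s$ be the set of pairs of vectors that can occur at index $s$ in either sum of (18), over all $I,J,u,v$ and all signs. The counts above give $2|\mathcal N_s|\le(2^9g_s^2)^{m_s}$.

*Step 3: the union bound.* Let $L=\lceil2q\rceil$ and
$$A_s=\max_{(x,y)\in\mathcal N_s}\Big(x^{\mathrm T}Wy-\big(Lm_s\textstyle\sum_{i,j}x_i^2W_{ij}^2y_j^2\big)^{1/2}\Big)_+.$$
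Apply (17) with $\omega=100\varsigma^2$, $h=Lm_s$ and $a=t(2|\mathcal N_s|)^{1/h}$, where $t\ge1$. This gives
$$\mathbb P\big(A_s^2>Ct\varsigma^2m_sg_s^{1/q}\big)\le t^{-h}\le t^{-2}.$$
Hence $\mathbb EA_s^2\le C\varsigma^2m_sg_s^{1/q}$.

By the Cauchy–Schwarz inequality, the first sum in (18) is at most
$$\sum_sA_s+\sum_s\sqrt{Lm_s}\,\beta_s\Big(\sum_{i\in I}\bar u_i^2\sum_{j\in J_s}W_{ij}^2\Big)^{1/2}\le\sum_sA_s+\sqrt{200L}\ \mathrm{rc}(W_{IJ}).$$
The second sum has the same bound, with rows and columns exchanged. This proves (6) with $A=2\sum_sA_s$.

*Step 4: summation.* We have $\|A\|_{L^2}\le C\varsigma\sum_s(m_sg_s^{1/q})^{1/2}$. Consider the contribution of the first expression in the definition of $g_s$.

- For $m_s\le k$, the terms grow geometrically. Their sum is at most $C\{k(ep/k)^{1/q}\}^{1/2}$.
- For $k<m_s\le k\log(ep/k)$, the expression is at most $ep/k$. The sum is at most $C\{k\log(ep/k)(ep/k)^{1/q}\}^{1/2}\le C\{k(p/k)^{2/q}\}^{1/2}$.
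- For larger $m_s\le2(k\vee l)$, the expression is at most $e$. The sum is at most $C\sqrt{k+l}$.

The second expression is treated in the same way, and the bound on $\mathbb EA^2$ follows. ∎

### Proof of Lemma 11

Let $N\ge2$, and let $\hat\imath$ index a largest coordinate of $\hat\theta$. If $\hat\imath$ is not the position of the spike, then $\|\hat\theta-\theta\|^2\ge t^2/2$.

The observation at the spike has density $t^{-1}\mathbb P(y-2t\le z\le y-t)$ at $y$. For $y\in[t,2t]$ this is at least $c/t$, because the interval contains $[0,\frac12]$ or $[-\frac12,0]$.

For $i<j$, let $E_{ij}$ be the event that exactly the observations $i$ and $j$ lie in $[t,2t]$. These events are disjoint. On $E_{ij}$, the density of the data is at least $ct^{-q-2}\prod_{a\ne i,j}f(y_a)$, whether the spike is at $i$ or at $j$. The guess $\hat\imath$ is wrong in at least one of these two cases. So the probability of a wrong guess is at least
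$$\frac1N\binom N2\,ct^{-q}(1-\pi)^{N-2},\qquad \pi=\mathbb P(t\le z\le2t)\le\min\{\tfrac12,Ct^{-q}\}.$$
Since $N\le t^q$, this is at least $c'Nt^{-q}$. The bound in expectation follows.

If $N=t=1$, the joint density of the height and the observation is at least $c$ on $[1,2]^2$. The risk is then at least $c/12$. ∎

### Proof of Lemma 13

By symmetry, it suffices to construct $J$ and bound the energy of $S$ in the columns outside $J$, with failure probability $\delta$.

Choose disjoint row sets $G_1,\dots,G_{2m-1}$ successively. Among the rows of $S$ not yet chosen, let $G_a$ index a basis of their span with maximal volume; this is a barycentric spanner in the sense of [19]. Take $G_a$ empty if those rows vanish. Then $|G_a|\le r$. By Cramer's rule, each remaining row is a combination of the rows in $G_a$ with coefficients in $[-1,1]$.

The set $G=\bigcup_aG_a$ is deterministic and is enumerated by Algorithm 2. Take $J=J(G,l)$.

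*Rows outside $G$.* Put $t^q=2er(n/\delta)^{1/m}$. The probability that some column has $m$ noise entries of modulus above $t$ in the rows $G$ is at most
$$n\binom{(2m-1)r}{m}t^{-qm}\le\delta.$$
Suppose this does not happen. Then every zero column of $S$ has second score at most $t$. So at most $l$ columns have second score above $t$, and all of them belong to $J$.

Suppose $|S_{ij}|>2rt$ for some $i\notin G$. Then each $G_a$ contains a row $i'$ with $|S_{i'j}|>2t$. At least $m$ of these $2m-1$ rows have $|\tilde S_{i'j}|>t$, so $j\in J$. Consequently
$$\|S_{G^cJ^c}\|_F^2\le4r^2t^2kl\le Cr^3kl\,(n/\delta)^{2/(qm)}.$$

*Rows in $G$.* Let $J^*$ be a set of $l$ columns containing the support of $S$. Let $J_1\subset J$ be the top $l$ columns for the first score. The sets $J^*\setminus J_1$ and $J_1\setminus J^*$ have equal size, so
$$\|\tilde S_{G,J^*\setminus J_1}\|_F\le\|\tilde S_{G,J_1\setminus J^*}\|_F=\|Z_{G,J_1\setminus J^*}\|_F.$$
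The triangle inequality gives $\|S_{GJ^c}\|_F\le2\max_{|J'|\le l}\|Z_{GJ'}\|_F$.

Each $Z_{G_aJ'}$ lies in $\Theta(k,l,r)$. Taking it as $M$ in (8) gives $\|Z_{G_aJ'}\|_F^2\le C(\Psi+B_\delta)$. Summing over $a$,
$$\|S_{GJ^c}\|_F^2\le Cm(\Psi+B_\delta).$$
Adding the two bounds and their analogues for $I$ proves the lemma. ∎
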